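# The Rank Needed to Serve Every Age in Self-Paced Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-paced matrix factorization (SPMF) passes through a sequence of objectives, indexed by an age, and returns the model of the last one. We ask what rank a single model needs in order to be near-optimal at the earlier ages too. We consider $n\times n$ data with an arbitrary pattern of missing entries, and compare against bounded matrices of a fixed rank $r$. When the entry bound and the age thresholds lie in a polynomial range, and the allowed ratio is a sufficiently large power of $\log n$, the worst-case answer is $n^{1-1/(2r-1)}$ up to polylogarithmic factors. The lower bound uses only two ages, holds for the least square loss under both hard and soft weighting, and already has exponent $2/3$ for $r=2$. The matching construction serves all ages and regularizers at once. For $r\ge2$, we also show that polynomial rank can be necessary to be near-optimal for the least square and least absolute deviation losses together.

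## Introduction

Matrix factorization (MF) approximates a partially observed matrix by a matrix of low rank. Given an $n\times n$ data matrix $Y$, observed on an index set $\Omega$, it looks for a low-rank $X$ with a small value of

$$E_\rho(X)=\sum_{(i,j)\in\Omega}\rho(Y_{ij}-X_{ij}).\tag{1}$$

The usual choices are the least square (LS) loss $\rho(x)=x^2$, which controls all residuals on average, and the least absolute deviation (LAD) loss $\rho(x)=|x|$, which tolerates a few large ones.

Zhao et al. (2015) brought *self-paced learning* (SPL) to this problem. Their SPMF method begins with the entries that are easy to fit and admits harder ones as an age parameter grows. In effect, it minimizes (1) for a sequence of losses that are truncated at larger and larger thresholds. They also bound the error of weighted LS factorization for one given set of weights.

Both the algorithm and the bound are tied to a single choice of age or weights, and this choice matters. Zhao et al. observed that under hard weighting the error first falls and then rises again. It would be a substantial improvement to return one model that fits the easy entries as well as the best young model, and all entries as well as the best mature model. Some extra rank would be a natural price. One might expect the sum of the two ranks to suffice.

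In this paper we determine the price. We construct incomplete data on which one rank-$r$ matrix fits almost all observed entries exactly, and another fits every observed entry to within 2. Yet any matrix that is competitive with both, up to a polylogarithmic ratio, has rank at least $n^{1-1/(2r-1)}$ divided by a power of $\log n$. This holds for every fixed $r\ge2$, however the matrix is computed. We then prove that the exponent is exact for bounded data, by merging the optimal models of all ages above a given threshold. The results concern the objective on the observed entries, under worst-case observation patterns.

## Related Work

### Matrix Factorization

Extra rank is a standard resource in robust MF. For complete data and one loss at a time, Song, Woodruff, and Zhong (2019) obtain approximation guarantees for a broad class of losses with $O(r\log n)$ columns. With missing data, unbounded low-rank problems need not have minimizers (Tanner, Thompson, and Vary 2019). We therefore bound the entries of the competing models, as do Wang and Xu (2012) and Zhao et al. (2015).

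Our lower bound draws on two earlier ideas. Hatami, Hosseini, and Lovett (2020) showed that low-dimensional integer inner products produce sign matrices of small discrepancy. We use a matrix of this kind, but must prove a sharp rank bound against matrices that are constrained only on a sparse set. For this we use a sampling inequality for the max norm, of the type proved by Foygel and Srebro (2011), together with a diagonal rescaling in the spirit of Forster (2002).

### Self-Paced Learning

Kumar, Packer, and Koller (2010) introduced SPL with binary weights. Zhao et al. (2015) gave axioms for self-paced regularizers and proposed a soft one. Meng, Zhao, and Jiang (2017) identified the concave loss that remains after the weights are eliminated. Qu et al. (2022) compute the path of solutions as the age varies, which gives a different model at each age.

Single solutions that serve many objectives have been studied in combinatorial optimization (Goel and Meyerson 2006; Gupta, Moondra, and Singh 2023). We borrow from that literature the idea of joining solutions found at geometrically spaced scales. We know of no earlier bound on the rank needed to serve several ages with missing data.

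## Factorization across Ages

### Model Formulation

Let $f(w,k)$ be a self-paced regularizer with pace parameter $k$, so that $1/k$ is the age. Eliminating the weight of an entry with loss $\ell$ leaves

$$F_k(\ell)=\min_{w\in[0,1]}\{w\ell+f(w,k)\}-\min_{w\in[0,1]}f(w,k).\tag{2}$$

This function is concave and nondecreasing, and $F_k(0)=0$. The SPMF objective is (1) with $\rho(x)=F_k(x^2)$ for the LS loss, or $\rho(x)=F_k(|x|)$ for the LAD loss. In both cases $\rho$ is a concave nondecreasing function of $x^2$.

The hard regularizer $f=-w/k$ gives $F_k(\ell)=\min(\ell,1/k)$. We accordingly write

$$\|A\|_t^2=\sum_{(i,j)\in\Omega}\min(A_{ij}^2,t^2),\qquad 0<t\le\infty .$$

The quantity $\|\cdot\|_t$ satisfies the triangle inequality. Let $\mathcal C(r,b)$ be the set of $n\times n$ matrices of rank at most $r$ with entries in $[-b,b]$. As in the analysis of Zhao et al., this constraint takes the place of a penalty on the factors.

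**Definition 1 (Competitive model)** *A matrix $X$ is $K$-competitive for $\rho$ if $E_\rho(X)\le K\,E_\rho(Z)$ for every $Z\in\mathcal C(r,b)$.*

No bound is placed on the entries of $X$. For one continuous loss, a minimizer of rank $r$ is 1-competitive. Any need for more rank therefore comes from the conflict between losses.

### Merging Process

The difference between a young and a mature model is a useful correction where it is small, and a harmful one where it is large. We want to keep its small entries and suppress its large ones.

**Definition 2 (Clipping)** *A matrix $D'$ is a $\kappa$-clipping of $D$ at level $t$ if $D'_{ij}=D_{ij}$ whenever $|D_{ij}|\le t$, and $|D'_{ij}|\le\kappa t$ for all $i,j$.*

Entrywise truncation is a clipping, but it may have full rank. Lemma 5 in the supplementary material constructs clippings of much lower rank, and Algorithm 1 adds them up.

---

**Algorithm 1** Merging the models of all ages

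**Input:** $Y$ observed on $\Omega$, rank $r$, entry bound $b$, smallest threshold $\tau\le b$.

1. Set $t_l=2^l\tau$ for $l=0,\dots,J$, where $J$ is the first index with $t_J\ge2b$.
2. For each $l$, let $Z_l$ minimize $\|Y-Z\|_{t_l}$ over $\mathcal C(r,b)$.
3. For each $l<J$, let $D_l'$ be the clipping of $D_l=Z_l-Z_{l+1}$ at level $t_l$ given by Lemma 5.

**Output:** $X=Z_J+\sum_{l<J}D_l'$.

---

Step 2 asks for global minimizers. We use the algorithm as an existence proof and make no claim about its running time.

### Theoretical Results

Our main result is a lower bound for two losses. The first belongs to a young model and grows slowly. The second belongs to a mature model and is quadratic over a long range.

**Theorem 1** *Fix $r\ge2$ and $c_0\in(0,1]$. There is $c>0$ such that the following holds for all $n\ge2$, $K\ge1$ and $\theta\in[0,1]$. Let $\rho_1,\rho_2$ be even and nondecreasing on $[0,\infty)$, with $\rho_1(0)=0$ and*

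$$c_0\min(x^2,1)\le\rho_1(x)\le\frac{1+|x|^\theta}{c_0},\qquad \rho_2(x)=x^2\ \text{ for }|x|\le n^2 .\tag{3}$$

*Then there are a pattern $\Omega$ and data $Y$ with entries in $[-n,n]$ such that, with $b=n$, every $X$ that is $K$-competitive for both losses satisfies*

$$\operatorname{rank}(X)\ \ge\ \frac{c\,n^{(2r-2-\theta)/(2r-1)}}{K^{6(r-1)}\log^3n}-r .\tag{4}$$

For bounded $\rho_1$, that is, for $\theta=0$, the next theorem matches the exponent.

**Theorem 2** *Fix $r\ge1$. Let $\Omega$ be arbitrary, let $|Y_{ij}|\le b$ on $\Omega$, let $0<\tau\le b$, and put $L=\log(8nb/\tau)$. The output of Algorithm 1 has rank at most $c\,n^{1-1/(2r-1)}L^{2r+2}$, where $c$ depends only on $r$. For every $Z\in\mathcal C(r,b)$ and every loss $\rho(x)=F(x^2)$ with $F$ concave, nondecreasing and $F(0)=0$,*

$$E_\rho(X)\le cL^4E_\rho(Z)+|\Omega|\,\rho(\tau).\tag{5}$$

*The last term can be omitted when $F$ is linear on $[0,\tau^2]$.*

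For comparison, complete data need only polylogarithmic rank. This follows from a simpler clipping, based on the spanning-column argument used by Song, Woodruff, and Zhong (2019).

**Proposition 1** *If all entries are observed, the conclusion of Theorem 2 holds for a matrix of rank $O(rL^2)$, with $O(r^4L^2)$ in place of $cL^4$.*

All proofs are in the supplementary material. The data behind Theorem 1 are built from two rank-$r$ matrices whose difference measures the signed distance between points and hyperplanes in dimension $2r-1$. Most observed entries are pairs at small distance, and they follow the first matrix. A sparse random set of other entries follows the second. The young objective forces $X$ to reproduce the small distances. The mature objective prevents $X$ from growing as the distance grows. Together they force $X$ to vary on a fine scale, and this requires high rank.

Theorem 1 also limits possible extensions of the error bound of Zhao et al. Every $Z\in\mathcal C(r,b)$ is a possible ground truth, with noise $Y-Z$. Suppose that an estimator guaranteed $\|X-Z\|_t\le K'\|Y-Z\|_t$ for every such $Z$, at both $t=1$ and $t=\infty$. By the triangle inequality it would be $(1+K')^2$-competitive at both thresholds, so its worst-case rank must obey (4).

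## Examples

### Hard Weighting

Take the LS loss, $b=n$, and the two ages $1/k=1$ and $1/k=n^4$. Condition (3) holds with $\theta=0$. In the other direction, Theorem 2 with $\tau=1$ serves every age $1/k\ge1$ without an additive term. Hence, for fixed $r$ and any ratio between $c\log^4n$ and $n^{o(1)}$, the least rank that suffices for all data is

$$n^{1-1/(2r-1)+o(1)} .$$

The exponent is the same whether one asks for these two ages or for all of them.

### Soft Weighting

The regularizer $f=\gamma^2/(w+\gamma k)$ of Zhao et al. gives an entry with LS residual $x$ the weight $\min\{1,\gamma(1/|x|-k)_+\}$. Fix any $\gamma>0$, and multiply the data and the bound $b$ by $\sigma=\gamma/(2n^2)$.

At $k=1/\sigma$, the weight is 1 for $|x|\le\sigma/2$ and 0 for $|x|\ge\sigma$. At $k=1/\gamma$, it is 1 for $|x|\le\sigma n^2$. In units of $\sigma$, these two objectives satisfy (3) with $\theta=0$ and $c_0=1/4$. Theorem 2 applies with $\tau=\sigma/2$. Soft weighting thus has the same exponent as hard weighting.

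### LS and LAD Losses

The pair $\rho_1(x)=|x|$, $\rho_2(x)=x^2$ satisfies (3) with $\theta=1$. The conflict therefore occurs even for two convex losses. Table 1 collects the exponents.

Table 1: Exponent of $n$ in the worst-case rank, for polynomial ranges and a sufficiently large polylogarithmic ratio.

| Setting | $r=1$ | $r=2$ | $r=3$ | general $r$ |
|---|---|---|---|---|
| Hard or soft SPMF with LS loss (exact) | $0$ | $2/3$ | $4/5$ | $(2r-2)/(2r-1)$ |
| LS and LAD together (lower bound) | – | $1/3$ | $3/5$ | $(2r-3)/(2r-1)$ |
| Hard or soft SPMF with LS loss, complete data | $0$ | $0$ | $0$ | $0$ |

## Conclusion

We determined, up to polylogarithmic factors, the rank at which one factorization can serve all ages of SPMF on bounded data with arbitrary missing entries. It is polylogarithmic for $r=1$, polynomial for $r=2$, and its exponent tends to 1 as $r$ grows. The dependence of SPMF on its final age therefore cannot be removed by a modest increase in rank. We leave open the exact exponent for the LS–LAD pair, and lower bounds when the mature loss is LAD.

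## Supplementary Material

The letter $c$ denotes positive constants that may change from line to line and depend only on $r$, $d$ and $c_0$. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the trace, Frobenius and operator norms. The max norm $\|A\|_{\max}$ is the least value of $\max_i|a_i|\max_j|b_j|$ over factorizations $A_{ij}=\langle a_i,b_j\rangle$, where $|\cdot|$ is Euclidean length. All matrices have at most $n$ rows and $n$ columns.

### Controlling a Low-Rank Matrix from a Sparse Set

The first lemma lets us dispense with incoherence assumptions on $X$.

**Lemma 1** *For any matrix $\Delta$ and any $m>0$ there are numbers $s_i,s'_j\in[0,1]$, with at most $m$ of the $s_i$ and at most $m$ of the $s_j'$ different from 1, such that $\Delta'=(s_is_j'\Delta_{ij})$ satisfies $\|\Delta'\|_{\max}\le\|\Delta'\|_*/m$.*

*Proof.* For $\varepsilon>0$, maximize

$$\sum_i\log s_i+\sum_j\log s_j'-m\log(\|\Delta'\|_*+\varepsilon)$$

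over $s_i,s_j'\in(0,1]$. The function tends to $-\infty$ when any coordinate tends to 0, so a maximizer exists. The rank of $\Delta'$ is constant for positive scalings, so its trace norm is differentiable in them. If $\Delta'=U\Sigma V^T$ is a thin singular value decomposition, then

$$\frac{\partial\|\Delta'\|_*}{\partial\log s_i}=(U\Sigma U^T)_{ii}.$$

At the maximizer, this quantity is at most $(\|\Delta'\|_*+\varepsilon)/m$, with equality if $s_i<1$. These quantities are nonnegative and sum to $\|\Delta'\|_*$, so at most $m$ of the $s_i$ are below 1. The same holds for columns.

The factorization $(U\Sigma^{1/2})(V\Sigma^{1/2})^T$ now gives $\|\Delta'\|_{\max}\le(\|\Delta'\|_*+\varepsilon)/m$. Let $\varepsilon\to0$ along a subsequence on which the scalings converge. ∎

**Lemma 2** *Let $\Gamma$ contain each position $(i,j)$ independently with probability $\pi_{ij}$. With probability at least $3/4$, every matrix $\Delta$ satisfies*

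$$\sum_{i,j}\pi_{ij}\Delta_{ij}^2\le c\Big(\sum_{\Gamma}\Delta_{ij}^2+\|\Delta\|_{\max}^2\,n\log^3n\Big).$$

*Proof.* By homogeneity, assume $\|\Delta\|_{\max}=1$. Let $x$ range over the numbers $2^{-l}$ with $0\le l\le\lceil\log_2n\rceil$.

By the Johnson–Lindenstrauss lemma, any $2n$ vectors in the unit ball can be mapped to dimension $O(x^{-2}\log n)$ with all inner products and squared lengths changed by at most $x/8$. Rounding their coordinates to a grid of inverse polynomial mesh costs at most another $x/8$. Thus $\Delta$ is entrywise within $x/4$ of a member of a fixed family of at most $\exp(cnx^{-2}\log^2n)$ matrices. The set $S$ on which that member has magnitude at least $3x/4$ satisfies

$$\{|\Delta_{ij}|\ge x\}\subseteq S\subseteq\{|\Delta_{ij}|\ge x/2\}.$$

Write $\pi(S)=\sum_S\pi_{ij}$. For fixed $S$ we have $\mathbb E\,e^{-|S\cap\Gamma|}\le e^{-\pi(S)/2}$. Markov's inequality and a union bound show that, with probability at least $3/4$, all these sets at all levels $x$ satisfy

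$$\pi(S)\le2|S\cap\Gamma|+cnx^{-2}\log^2n .$$

Entries below $1/n$ contribute at most 1 in total. Therefore

$$\sum\pi_{ij}\Delta_{ij}^2\le1+\sum_x4x^2\,\pi(\{|\Delta_{ij}|\ge x\})\le8\sum_\Gamma\ \sum_{x\le2|\Delta_{ij}|}x^2+cn\log^3n .$$

The inner sum is at most $6\Delta_{ij}^2$. ∎

### The Construction

Put $h=r-1$, and let $q$ be the largest integer with $(2h+1)q^{2h+1}\le n$. Rows are indexed by $i=(u,\mu)$ and columns by $j=(v,\nu)$, where

$$u,v\in\{0,\dots,q-1\}^{2h},\qquad\mu\in\{1,\dots,q\},\qquad\nu\in\{0,\dots,(2h+1)q-1\}.$$

Any remaining rows and columns are left unobserved and are ignored below. Define

$$Z^{(1)}_{ij}=\mu+\frac1q\sum_{l\le h}u_lv_l,\qquad Z^{(2)}_{ij}=\nu-\frac1q\sum_{l>h}u_lv_l,$$

$$D=Z^{(1)}-Z^{(2)},\qquad D_{ij}=\frac{\langle u,v\rangle}{q}+\mu-\nu .$$

Both $Z^{(1)}$ and $Z^{(2)}$ belong to $\mathcal C(r,n)$, and $|D_{ij}|\le(2h+1)q$. Put

$$Q=q^{4h+1},\qquad\Omega_1=\{(i,j):-1<D_{ij}<2\}.$$

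Every row and every column has at most $3q^{2h}$ positions in $\Omega_1$, and $|\Omega_1|\le3Q$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{a\in\mathbb Z}\varphi(z+a)=1$ for all $z$. The matrix

$$T^0_{ij}=\varphi(D_{ij}-1)-\varphi(D_{ij})$$

is supported on $\Omega_1$ and has entries in $[-1,1]$. For fixed $i$ and $v$, the range of $\nu$ includes every integer for which $-1<D_{ij}<2$. Shifting the index of summation gives $\sum_\nu T^0_{ij}D_{ij}=1$. Hence

$$\langle T^0,D\rangle=Q.\tag{6}$$

We next add small terms to $T^0$ that cancel its low frequencies. Let $P_1,\dots,P_h$ be the Lagrange basis polynomials for the nodes $1,\dots,h$. For $M\ge1$, put $\lambda_l=P_l(1/M)-P_l(0)$. Then $|\lambda_l|\le c/M$, and every polynomial $P$ of degree less than $h$ satisfies

$$P(1)-P(0)-\sum_{l=1}^h\lambda_lP(lM)=0.\tag{7}$$

Define

$$g(z)=\varphi(z-1)-\varphi(z)-\sum_{l=1}^h\lambda_l\varphi(z-lM),\qquad T_{ij}=g(D_{ij}).$$

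**Lemma 3** $\|T\|_{\rm op}\le cM^{h-1}q^h$.

*Proof.* Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$, and let $B_\xi$ be the $q\times q$ matrix with entries $\mathrm e(\xi aa'/q)$ for $0\le a,a'<q$. We claim that for $\xi\ne0$,

$$\|B_\xi\|_{\rm op}^2\le6q\,(|\xi|+1/|\xi|).\tag{8}$$

The large sieve inequality (Montgomery and Vaughan 1973) states that if the points $x_a$ are $\delta$-separated modulo 1, then the matrix $(\mathrm e(x_aa'))_{a,\;0\le a'<q}$ has squared operator norm at most $q+1/\delta$.

- For $|\xi|\le1$, apply it with $\delta=|\xi|/q$.
- For $1<|\xi|\le q$, split the rows into at most $3|\xi|$ consecutive blocks of at most $\lfloor q/|\xi|\rfloor$ rows. Each block has squared norm at most $2q$.
- For $|\xi|>q$, use the trivial bound $q^2$.

This proves (8).

By (7) and Taylor's theorem, the Fourier transform of $g$ satisfies $|\hat g(\xi)|\le cM^{h-1}|\xi|^h|\hat\varphi(\xi)|$. For real vectors $\alpha,\beta$, Fourier inversion gives

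$$\alpha^TT\beta=\int\hat g(\xi)\,\tilde\alpha(\xi)^TB_\xi^{\otimes2h}\,\tilde\beta(\xi)\,d\xi,$$

where $\tilde\alpha_u(\xi)=\sum_\mu\alpha_{u,\mu}\mathrm e(\mu\xi)$ and $\tilde\beta_v(\xi)=\sum_\nu\beta_{v,\nu}\mathrm e(-\nu\xi)$. On each interval of length 1, Cauchy–Schwarz and Parseval give $\int|\tilde\alpha||\tilde\beta|\le|\alpha||\beta|$. Using (8),

$$\|T\|_{\rm op}\le cM^{h-1}q^h\sum_{a\in\mathbb Z}\ \sup_{\xi\in[a,a+1]}(1+\xi^2)^h|\hat\varphi(\xi)| .$$

The sum is finite because $\varphi$ is smooth and compactly supported. ∎

### Proof of Theorem 1

We may assume that $n$ is large and $K\le n$, since otherwise (4) is trivial for small enough $c$. Put

$$M=AK^3,\qquad p=A^{-3/2}K^{-5},$$

where $A\ge1$ is a constant chosen in Step 4. The constants in Steps 1–3 do not depend on $A$.

**Step 1: the data.** Let $S$ be the set of positions with $|D_{ij}-lM|<1$ for some $1\le l\le h$. Then $|S|\le2hQ$. Set $\pi_{ij}=p$ on $S$ and $\pi_{ij}=pq^{-1-\theta}$ elsewhere, and draw $\Gamma$ as in Lemma 2.

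There are $(2h+1)qQ$ positions in all, and $|D_{ij}|\le hM+1$ on $S$. Hence $\mathbb E\sum_\Gamma(1+|D_{ij}|^\theta)\le cpMQ$. By Markov's inequality, we can fix a set $\Gamma$ for which the conclusion of Lemma 2 holds and

$$\sum_\Gamma(1+|D_{ij}|^\theta)\le cpMQ .$$

Let $\Omega=\Omega_1\cup\Gamma$. Put $Y=Z^{(1)}$ on $\Omega_1$ and $Y=Z^{(2)}$ on $\Omega\setminus\Omega_1$. Then

$$E_{\rho_1}(Z^{(1)})\le cpMQ,\qquad E_{\rho_2}(Z^{(2)})\le12Q .$$

**Step 2: consequences of competitiveness.** Let $X$ be $K$-competitive for both losses. Put $\Delta=X-Z^{(2)}$ and $R=\operatorname{rank}(X)+r$, so that $\operatorname{rank}(\Delta)\le R$. The residual $Y-X$ equals $D-\Delta$ on $\Omega_1$, and $-\Delta$ on the rest of $\Omega$.

Since $E_{\rho_2}(X)\le12KQ<n^4$, all residuals lie in the range where $\rho_2$ is quadratic. Thus

$$\sum_{\Omega_1}(D_{ij}-\Delta_{ij})^2\le12KQ,\qquad\sum_\Omega\Delta_{ij}^2\le48KQ.\tag{9}$$

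The first loss gives $\sum_{\Omega_1}\min\{(D_{ij}-\Delta_{ij})^2,1\}\le cKpMQ$. Apply Cauchy–Schwarz to the identity $|x|=\min(|x|,1)\max(|x|,1)$ and use (9):

$$\sum_{\Omega_1}|D_{ij}-\Delta_{ij}|\le cK\sqrt{pM}\,Q=cA^{-1/4}Q.\tag{10}$$

**Step 3: control on unobserved entries.** Apply Lemma 1 with $m=q^{2h+1}/100$. The resulting matrix $\Delta'$ has rank at most $R$, and $|\Delta'_{ij}|\le|\Delta_{ij}|$. Moreover,

$$\|\Delta'\|_{\max}^2\le\|\Delta'\|_*^2/m^2\le R\|\Delta'\|_F^2/m^2 .$$

Since $n\le cq^{2h+1}$, Lemma 2 and (9) give

$$\sum\pi_{ij}\Delta_{ij}'^2\le cKQ+\frac{cR\log^3n}{q^{2h+1}}\,\|\Delta'\|_F^2.\tag{11}$$

Let $c_1>0$ be a sufficiently small constant. If $R>c_1pq^{2h-\theta}/\log^3n$, then (4) holds, because $q^{2h+1}\ge cn$ and $6h\ge5$.

Otherwise, since every $\pi_{ij}\ge pq^{-1-\theta}$, the last term of (11) is at most half of the left side. It follows that

$$\sum_S\Delta_{ij}'^2\le\frac{cKQ}{p},\qquad\|\Delta'\|_F^2\le\frac{cq^{1+\theta}KQ}{p}.\tag{12}$$

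**Step 4: the rank bound.** The rescaled rows and columns contain at most $6mq^{2h}=0.06\,Q$ positions of $\Omega_1$. On $\Omega_1$ we have $|\Delta'_{ij}-D_{ij}|\le|\Delta_{ij}-D_{ij}|$, with an additional term of at most 2 at these positions. By (6) and (10),

$$\langle T^0,\Delta'\rangle\ge(0.88-cA^{-1/4})\,Q .$$

The matrix $T-T^0$ is supported on $S$ and has entries of magnitude at most $c/M$. By Cauchy–Schwarz and (12),

$$|\langle T-T^0,\Delta'\rangle|\le\frac{c}{M}\sqrt{K/p}\;Q=cA^{-1/4}Q .$$

Choose $A$ so large that $\langle T,\Delta'\rangle\ge Q/2$. Lemma 3 and (12) then give

$$\frac Q2\le\|T\|_{\rm op}\sqrt R\,\|\Delta'\|_F\le cM^{h-1}q^h\sqrt{R\,q^{1+\theta}KQ/p}.$$

Substituting the values of $Q$, $M$ and $p$ yields $R\ge cq^{2h-\theta}K^{-6h}$, which implies (4). ∎

### Low-Rank Clippings

We use the following standard fact. A finite set of vectors spanning a space of dimension at most $d$ has a *spanner*: a nonempty subset of at most $d$ vectors, of which every vector in the set is a combination with coefficients in $[-1,1]$. To see this, take a basis of maximal volume and apply Cramer's rule.

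Suppose that the rows of a matrix $D$ are partitioned into cells. We say that column $j$ *meets* a cell if $|D_{ij}|\le1$ for some row $i$ in that cell. The next lemma uses the familiar technique of isolation by hashing.

**Lemma 4** *Let $D$ have rank at most $d$. Suppose that each column meets at most $s$ cells, and that its entries have magnitude at most $a$ throughout each cell it meets. Then $D$ has a $(ca\log2n)$-clipping at level 1 of rank at most $cs\log2n$.*

*Proof.* Choose a spanner for the rows of each cell $C$. For $i\in C$ this gives $D_{ij}=\langle\alpha_i,\beta_{C,j}\rangle$, where $\alpha_i\in[-1,1]^d$. The vector $\beta_{C,j}$ lists the entries of column $j$ on the spanner, padded with zeros. It lies in $[-a,a]^d$ if $j$ meets $C$.

Color the cells uniformly at random with $2s$ colors, independently $H=\lceil2\log_2n\rceil+1$ times. Suppose that $j$ meets $C$. With probability at least $1/2$, a given coloring *isolates* $(j,C)$, meaning that no other cell met by $j$ has the color of $C$. There are at most $n^2$ such pairs. We can therefore fix the colorings so that every pair is isolated at least once. Assign to each pair one coloring that isolates it.

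For a coloring $\chi$ and a color $o$, put $w_j(\chi,o)=\beta_{C,j}$ if $\chi$ is assigned to $(j,C)$ and $\chi(C)=o$. There is at most one such $C$. If there is none, put $w_j(\chi,o)=0$. For $i\in C$ define

$$D'_{ij}=\sum_\chi\langle\alpha_i,w_j(\chi,\chi(C))\rangle .$$

This matrix has rank at most $2sHd$, and its entries have magnitude at most $Hda$. If $j$ meets $C$, isolation makes every term vanish except that of the assigned coloring, which equals $D_{ij}$. ∎

**Lemma 5** *Let $d\ge2$, $\Lambda\ge1$ and $L=\log(4n\Lambda)$. A matrix $D$ with $n'\le n$ rows, rank at most $d$ and entries in $[-\Lambda,\Lambda]$ has a $cL$-clipping at level 1 of rank at most $c\,(n')^{1-1/(d-1)}L^{d+1}$.*

*Proof.* We may clip the blocks of a partition of $D$ separately, at the cost of adding their ranks.

Using a spanner, write $D_{ij}=\langle a_i,b_j\rangle$ with $a_i\in[-1,1]^d$ and $b_j\in[-\Lambda,\Lambda]^d$. Columns with $|b_j|\le1$ have bounded entries and are kept unchanged. Split the other columns into $O(L)$ dyadic classes according to $|b_j|$. Within one class, rescale the factors so that $1\le|b_j|<2$ and $|a_i|\le d\Lambda$. It suffices to clip one class with rank at most $c(n')^{1-1/(d-1)}L^d$. We use induction on $d$.

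*The case $d=2$.* Keep the rows with $|a_i|\le2$ unchanged. Split the others into $O(L)$ classes of the form $\eta\le|a_i|<2\eta$, with $\eta\ge2$. Within a class, form cells by cutting the circle of directions into $\lceil\eta\rceil$ equal arcs.

If $|D_{ij}|\le1$, the direction of $a_i$ is within angle $\pi/(2\eta)$ of one of the two directions perpendicular to $b_j$. Each column therefore meets at most six cells. On each of them its entries have magnitude at most $4(1+2\pi)<30$. Lemma 4 gives rank $O(L)$ for each class of rows, and $O(L^2)$ in total.

*The case $d\ge3$.* Put $s=\lceil(n')^{1-1/(d-1)}\rceil$. While some column $j_0$ has $|D_{ij_0}|\le1$ on at least $s$ remaining rows, remove $s$ such rows as a group. At the end, Lemma 4 with single-row cells clips the remaining rows with rank $O(sL)$.

Consider a removed group, and let $e=b_{j_0}/|b_{j_0}|$. Its rows satisfy $|\langle a_i,e\rangle|\le1$. Hence the matrix $N_{ij}=\langle a_i,e\rangle\langle e,b_j\rangle$ has rank at most one and entries in $[-2,2]$.

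On this group, $(D-N)/3$ has rank at most $d-1$ and entries in $[-\Lambda,\Lambda]$. Its entries have magnitude at most 1 wherever $|D_{ij}|\le1$. Clip it by induction, multiply by 3, and add $N$. This gives a $cL$-clipping of the group.

There are at most $n'/s$ groups, so the total rank is at most

$$c\,\frac{n'}{s}\,s^{1-1/(d-2)}L^d+csL\le c\,(n')^{1-1/(d-1)}L^d .\qquad∎$$

### Proof of Theorem 2

Each $D_l$ in Algorithm 1 has rank at most $2r$ and entries in $[-2b,2b]$. Apply Lemma 5 to $D_l/t_l$ with $d=2r$ and $\Lambda=2b/\tau$, and scale back. Since $J=O(L)$, the rank bound follows.

For the cost we need only two properties, which hold with some $1\le\kappa\le cL$:

1. $|(D_l')_{ij}|\le\kappa\min\{|(D_l)_{ij}|,t_l\}$ for all $i,j$.
2. On $\Omega$, the number of entries at which $D_l'$ and $D_l$ differ is at most $\kappa^2$ times the number at which $|(D_l)_{ij}|>t_l$.

Let $G_l=\|Y-Z_l\|_{t_l}^2$. By the optimality of the $Z_l$, the sequence $G_l$ is nondecreasing and $G_l/t_l^2$ is nonincreasing. In particular $G_{l+1}\le4G_l$, so

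$$\|D_l\|_{t_l}\le\sqrt{G_l}+\sqrt{G_{l+1}}\le3\sqrt{G_l}.$$

Fix $l$ and write

$$X-Z_l=\sum_{a<l}D_a'+\sum_{l\le a<J}(D_a'-D_a).$$

For $a<l$, property 1 gives

$$\|D_a'\|_\infty\le\kappa\|D_a\|_{t_a}\le3\kappa\sqrt{G_l},$$

where $\|\cdot\|_\infty$ is the untruncated case $t=\infty$ of $\|\cdot\|_t$.

For $a\ge l$, property 2 shows that $D_a'-D_a$ has at most $9\kappa^2G_a/t_a^2\le9\kappa^2G_l/t_l^2$ nonzero entries on $\Omega$. Hence $\|D_a'-D_a\|_{t_l}\le3\kappa\sqrt{G_l}$. Adding these bounds,

$$\|Y-X\|_{t_l}\le(1+3\kappa J)\sqrt{G_l}.$$

For $l=J$ the second sum is empty and $|(Y-Z_J)_{ij}|\le t_J$ on $\Omega$. The same bound therefore holds for $\|Y-X\|_\infty$. Passing from $t_l$ to any threshold in $[t_l,2t_l]$ costs at most a factor of 4 in the square. Thus, for all $t\in[\tau,\infty]$ and all $Z\in\mathcal C(r,b)$,

$$\|Y-X\|_t^2\le4(1+3\kappa J)^2\,\|Y-Z\|_t^2.\tag{13}$$

Finally, let $F_\tau$ be obtained from $F$ by replacing it on $[0,\tau^2]$ with its chord. Then $F_\tau\le F\le F_\tau+F(\tau^2)$. The function $F_\tau$ is concave, nondecreasing and linear on $[0,\tau^2]$. It therefore has a representation

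$$F_\tau(\ell)=\int_{[\tau,\infty]}\min(\ell,t^2)\,d\omega(t)$$

with a nonnegative measure $\omega$. Integrating (13) proves (5). If $F=F_\tau$, no additive term arises. ∎

### Proof of Proposition 1

It suffices to obtain properties 1 and 2 above with $\kappa=d^2$ and rank $O(d\log2n)$, for any matrix $D$ of rank at most $d=2r$ and any level $t$.

Partition the rows into $I_1,I_2,\dots$ by repeatedly removing a spanner of the remaining rows. Partition the columns into $I'_1,I'_2,\dots$ in the same way. For $(i,j)\in I_a\times I'_{a'}$, the magnitude $|D_{ij}|$ is at most $d^2$ times the largest magnitude in any block $I_e\times I'_{e'}$ with $e\le a$ and $e'\le a'$.

Call the block $(a,a')$ *bad* if each of these blocks contains an entry of magnitude above $t$. Every entry of magnitude above $d^2t$ lies in a bad block. The number of bad blocks is at most the number of entries of magnitude above $t$.

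For each $a$, the bad blocks form an initial segment in $a'$. Round each nonzero segment length up to a power of two, and set $D$ to zero on the enlarged segments. This changes at most $2d^2$ entries per bad block and gives both properties. The zero–one mask that was applied has $O(\log2n)$ distinct rows, so the resulting matrix has rank $O(d\log2n)$. ∎
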